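\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\des}{\mathcal{D}}
\newcommand{\und}{\mathcal{U}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\eopt}{e^{\star}}

\title{Optimal Effort Profiles in Strategic Classification:\\ A Direct Proof by Cauchy--Schwarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the causal model of strategic classification of Efthymiou, Podimata, Sen and Ziani, where an agent seeks the cheapest effort that passes a linear classifier with a prescribed probability. Their main structural theorem says that, for $\ell_2$ costs and a Gaussian belief $\cN(\mu,\Sigma)$ about the contribution of each feature, the optimal effort has the form $\lambda^*(k_1I+k_2\Sigma)^{-1}\mu$. We prove it in a few lines, without derivatives, optimality conditions or duality theorems. The Cauchy--Schwarz inequality places the feasible set inside a half-space whose shortest vector is itself feasible. The same argument determines the constants, decides feasibility and covers singular $\Sigma$. It also identifies the degenerate instances in which the original statement needs a correction.
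\end{abstract}

\section{Introduction}\label{sec:intro}

A person who is turned down by a classifier may work on her features and try again. Where she directs that work depends on how features influence each other and on what she knows about the decision rule. Efthymiou, Podimata, Sen and Ziani~\cite{epsz} model this choice in order to understand when effort goes to the features that the decision maker considers \emph{desirable}.

Their central structural result, which we take as their main theorem, concerns an agent with $\ell_2$ costs who believes that the contributions of the features to her score are distributed as $\cN(\mu,\Sigma)$. Theorem~3 of~\cite{epsz} states that her best response is
\begin{equation}\label{eq:form}
\eopt=\lambda^*(k_1I+k_2\Sigma)^{-1}\mu\qquad\text{for some }k_1,k_2,\lambda^*>0 .
\end{equation}
This is the basis for their conclusion that uncertain agents prefer features of high mean and low variance. They derive it from the Karush--Kuhn--Tucker (KKT) conditions.

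Our proof rests on one observation: \emph{the uncertain agent acts like a fully informed agent whose contribution vector is $v=(I+t\Sigma)^{-1}\mu$.} For the right value of $t$, a single inequality verifies this.

\medskip
\noindent\textbf{Summary of Contributions.} Section~\ref{sec:model} recalls the model, and the results follow in two parts.

\emph{Complete Information:} Section~\ref{sec:complete} recovers the other two theorems of~\cite{epsz} from the equality case of H\"older's inequality. This argument is classical. We include it so that all three theorems are covered.

\emph{Incomplete Information:} Section~\ref{sec:incomplete} contains the main proof, which is independent of Section~\ref{sec:complete} and uses no result of~\cite{epsz}. It solves the agent's problem for every covariance matrix. We obtain~\eqref{eq:form} in every instance where it is true, and the correct best response in the others. The feasibility criterion, which has a separate and longer proof in~\cite{epsz}, requires no further work.

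\medskip
\noindent\textbf{Related Work:} The model of~\cite{epsz} builds on strategic classification~\cite{hardt} and on the study of effort incentives by Kleinberg and Raghavan~\cite{kr}. The deterministic form of a Gaussian chance constraint goes back to Kataoka~\cite{kataoka}. Under complete information the agent projects a point onto a hyperplane, a problem that Mangasarian~\cite{mangasarian} solves in closed form for any norm. A similar program arises in robust algorithmic recourse, where~\cite{ellice} solves it by a gradient method.

The closest work outside strategic classification is on robust beamforming. There, a quadratic form is minimized under a constraint of the same kind, and solutions like~\eqref{eq:form} are known as \emph{diagonal loading}. Vorobyov, Gershman and Luo~\cite{vgl}, Li, Stoica and Wang~\cite{lsw}, and Lorenz and Boyd~\cite{lb} obtain such solutions with Lagrange multipliers. The last two reduce the problem to a scalar equation. Zhao, Zhou, Pu and Palomar~\cite{zzpp} settle existence and uniqueness, including rank-deficient cases, by solving the KKT conditions case by case.

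Thus neither the formula nor the scalar equation for $t$ is new. Our vector $v$ is the point of an uncertainty ellipsoid nearest to the origin, as in~\cite{lsw}. Certifying a minimum norm by a half-space is also a standard idea~\cite{luenberger}. What we contribute is the short direct verification, which needs none of this theory.

\section{Model}\label{sec:model}

\subsection{Features and Effort}

There are $d$ features, split into a desirable set $\des$ and an undesirable set $\und$. They are the vertices of a weighted acyclic causal graph with adjacency matrix $A$. An effort profile $e\in\R^d$ changes the features by $\C^\top e$, where $\C=\sum_{k=0}^{d}A^k$. Under a linear classifier $h$, the score therefore rises by $z^\top e$, where $z=\C h$ is the \emph{contribution vector}. The cost of effort is
\[
\Cost(e)=\Big(\sum_f c_f|e_f|^p\Big)^{1/p},\qquad p\ge1,\quad c_f>0 .
\]
For $\beta\in(0,1]$, a profile is \emph{$\beta$-desirable} if $\|e_\des\|_2\ge\beta\|e\|_2$. Squaring shows that this is equivalent to
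\begin{equation}\label{eq:des}
\sqrt{1-\beta^2}\,\|e_\des\|_2\ge\beta\,\|e_\und\|_2 .
\end{equation}

\subsection{The Agent's Best Response}

The agent's score is $\alpha>0$ below the threshold. A \emph{best response} minimizes $\Cost(e)$ subject to $\bP[z^\top e\ge\alpha]\ge1-\delta$, where the probability refers to her belief about $z$.

Under \emph{complete information} she knows $z$. Under \emph{partially incomplete information} we use the setting of \cite[Section~4.2]{epsz}: $z\sim\cN(\mu,\Sigma)$ and $0<\delta\le\frac12$. The matrix $\Sigma$ may be singular, as it is in the experiments of~\cite{epsz}. With $\Phi$ the standard normal distribution function, write
\[
r=-\Phi^{-1}(\delta)\ge0,\qquad \|e\|_\Sigma=\sqrt{e^\top\Sigma e},\qquad g(e)=\mu^\top e-r\|e\|_\Sigma .
\]
The gain $z^\top e$ is normal with mean $\mu^\top e$ and standard deviation $\|e\|_\Sigma$. So the probability constraint says exactly that $g(e)\ge\alpha$, including when $\|e\|_\Sigma=0$.

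\begin{remark}\label{rem:gauss}
A Gaussian belief about $h$, with $\C$ known, makes $z$ Gaussian. So does a Gaussian belief about the edge weights, with $h$ known, provided that no directed path has two uncertain edges. This proviso is omitted in~\cite{epsz}. Without it, $z$ need not be Gaussian and~\eqref{eq:form} can fail; see Appendix~\ref{app:gauss}.
\end{remark}

\section{The Complete Information Setting}\label{sec:complete}

Here the constraint is $z^\top e\ge\alpha$. We assume $z\ne0$, since otherwise no profile is feasible. Let $b_f=|z_f|/c_f$ be the contribution of feature $f$ per unit of cost. (In~\cite{epsz}, signs are normalized so that $z\ge0$.) The next two results contain Theorems~1 and~2 of~\cite{epsz}.

\begin{thm}\label{thm:l1}
Let $p=1$. Best responses exist, and each is supported on the features that maximize $b_f$. In particular, if some $f^\star\in\des$ has $b_{f^\star}>b_f$ for all $f\in\und$, then every best response is $\beta$-desirable for all $\beta\in(0,1]$.
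\end{thm}

\begin{thm}\label{thm:lp}
Let $p>1$. The best response is unique, and it is $\beta$-desirable if and only if
\[
\sqrt{1-\beta^2}\,\Big(\sum_{f\in\des}b_f^{2/(p-1)}\Big)^{1/2}\ \ge\ \beta\,\Big(\sum_{f\in\und}b_f^{2/(p-1)}\Big)^{1/2}.
\]
\end{thm}

Appendix~\ref{app:complete} proves both statements.

\section{Incomplete Information Setting}\label{sec:incomplete}

\subsection{Characterization of Optimal Effort Profiles}

An agent with $\ell_2$ costs solves
\begin{equation}\label{eq:prog}
\min_{e\in\R^d}\ \|e\|_2\qquad\text{s.t.}\qquad g(e)\ge\alpha .
\end{equation}
Fix an orthonormal eigenbasis of $\Sigma$, with eigenvalues $s_i\ge0$. A subscript $i$ denotes a coordinate in this basis. The answer depends on how the required safety margin $r$ compares with the signal-to-noise ratio
\[
\rho=\Big(\sum_{s_i>0}\mu_i^2/s_i\Big)^{1/2}.
\]

\begin{thm}\label{thm:main}
Define a vector $v$ as follows.
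\begin{enumerate}
\item[(i)] If $r<\rho$, let $v=(I+t\Sigma)^{-1}\mu$, where $t\ge0$ is the unique number for which $t\|v\|_\Sigma=r$.
\item[(ii)] If $r\ge\rho$, let $v$ be the orthogonal projection of $\mu$ onto $\ker\Sigma$.
\end{enumerate}
If $v=0$, then Program~\eqref{eq:prog} is infeasible. Otherwise its unique solution is $\eopt=\alpha v/\|v\|_2^2$.
\end{thm}

\begin{proof}
It suffices to show that
\begin{equation}\label{eq:key}
g(e)\le v^\top e\quad\text{for all }e,\text{ with equality when $e$ is a positive multiple of }v .
\end{equation}
Indeed, the feasible set then lies in $\{e:v^\top e\ge\alpha\}$, which is empty if $v=0$. Otherwise this is a half-space, and its unique shortest vector $\alpha v/\|v\|_2^2$ is feasible by the equality case.

(i) As $t$ runs over $[0,\infty)$, the quantity
\[
t^2\,\big\|(I+t\Sigma)^{-1}\mu\big\|_\Sigma^2=\sum_{s_i>0}\frac{\mu_i^2}{s_i}\Big(\frac{ts_i}{1+ts_i}\Big)^2
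\]
increases continuously and strictly from $0$ towards $\rho^2$, so it equals $r^2$ exactly once. Substituting $\mu=v+t\Sigma v$ and $r=t\|v\|_\Sigma$ into $g$ gives
\[
g(e)=v^\top e-t\,\big(\|v\|_\Sigma\|e\|_\Sigma-v^\top\Sigma e\big).
\]
The bracket is nonnegative by Cauchy--Schwarz, and it vanishes at positive multiples of $v$.

(ii) By Cauchy--Schwarz, $(\mu-v)^\top e=\sum_{s_i>0}\mu_ie_i\le\rho\|e\|_\Sigma\le r\|e\|_\Sigma$. Both ends vanish on $\ker\Sigma$, which contains the multiples of $v$. This is~\eqref{eq:key}.
\end{proof}

When $0<r<\rho$ we have $t>0$, so~\eqref{eq:form} holds with
\[
k_1=1,\qquad k_2=t,\qquad \lambda^*=\alpha/\|v\|_2^2 .
\]
For positive definite $\Sigma$, case (ii) gives $v=0$, while case (i) always gives $v\neq0$. Since $r<\rho$ means $\delta>\Phi(-\rho)$, we can also read off the feasibility criterion of \cite[Lemma~5]{epsz}.\footnote{The threshold is printed there with $\Phi^{-1}$ in place of $\Phi$.}

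\begin{cor}
Let $\Sigma$ be positive definite. Program~\eqref{eq:prog} is feasible if and only if $\delta>\Phi(-\|\Sigma^{-1/2}\mu\|_2)$. If it is feasible and $\delta<\frac12$, its solution satisfies~\eqref{eq:form}.
\end{cor}

\paragraph{Degenerate Instances.} The only feasible instances outside the range $0<r<\rho$ have $\delta=\frac12$, or have a singular $\Sigma$ and fall under case (ii). In the first situation the agent ignores risk, and in the second she avoids it altogether. Theorem~\ref{thm:main} gives her best response in both, but~\eqref{eq:form} may then be false.

For example, take two features with no causal edge, $\mu=(1,1)$ and $\Sigma=\operatorname{diag}(1,0)$, so that $\rho=1$. Every vector of the form~\eqref{eq:form} has two positive, unequal entries. Yet $\eopt=(\alpha/2,\alpha/2)$ for $\delta=\frac12$, and $\eopt=(0,\alpha)$ for $\delta\le\Phi(-1)$. The exact scope of the original statement is as follows.

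\begin{prop}\label{prop:scope}
Suppose that Program~\eqref{eq:prog} is feasible. Its solution satisfies~\eqref{eq:form} if and only if $0<r<\rho$ or $\mu$ is an eigenvector of $\Sigma$.
\end{prop}

We check this in Appendix~\ref{app:scope}.

\subsection{$\beta$-desirability under Incomplete Information}

Condition~\eqref{eq:des} is unchanged by positive scaling. Theorem~\ref{thm:main} therefore gives an exact test for any covariance matrix.

\begin{cor}
If Program~\eqref{eq:prog} is feasible, the best response is $\beta$-desirable if and only if $\sqrt{1-\beta^2}\,\|v_\des\|_2\ge\beta\|v_\und\|_2$.
\end{cor}

For diagonal $\Sigma$ in case (i), we have $v_f=\mu_f/(1+t\Sigma_{ff})$, so each mean contribution is discounted according to its variance. If the variances are also equal, $v$ is parallel to $\mu$. These are the two special cases in \cite[Corollaries~1 and~2]{epsz}.

\section{Discussion}

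The proof of~\eqref{eq:form} in~\cite{epsz} differentiates a Lagrangian and rearranges the stationarity equation. That calculation is brief, but it relies on several other facts. Convexity of the program, proved in a separate lemma, is used to show that a KKT point is optimal. The existence of a KKT point is left implicit, and the usual way to supply it is a multiplier theorem with a constraint qualification. The gradient requires $\Sigma\eopt\ne0$, which fails in case (ii). Finally, the constants depend on the unknown optimum, and feasibility is decided by a further case analysis.

Inequality~\eqref{eq:key} replaces all of these steps. Its proof uses an eigenbasis of $\Sigma$, the intermediate value theorem and Cauchy--Schwarz. It gives existence, uniqueness, the constants and the feasibility threshold together. The argument does depend on the Gaussian formula for $g$, and it leaves open the shape of the best response when uncertain weights multiply along causal paths.

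\appendix

\section{Proofs for the Complete Information Setting}\label{app:complete}

\subsection{Proof of Theorem~\ref{thm:l1}}

Let $B=\max_f b_f>0$. Every feasible $e$ satisfies
\[
\alpha\le z^\top e\le\sum_f b_f\,c_f|e_f|\le B\cdot\Cost(e).
\]
Putting effort $\alpha/z_f$ on a single feature with $b_f=B$ gives equality throughout, so the optimal cost is $\alpha/B$. Every best response must then make the last inequality tight, which forces $e_f=0$ whenever $b_f<B$. Under the stated condition on $f^\star$, this gives $e_\und=0$. \qed

\subsection{Proof of Theorem~\ref{thm:lp}}

Let $w_f=\operatorname{sign}(z_f)\,b_f^{1/(p-1)}$, so that $|z_f|=c_f|w_f|^{p-1}$. By H\"older's inequality with weights $c_f$, every feasible $e$ satisfies
\[
\alpha\le z^\top e\le\sum_f c_f|w_f|^{p-1}|e_f|\le\Cost(w)^{p-1}\,\Cost(e).
\]
The last two inequalities are both tight exactly when $e$ is a positive multiple of $w$. Hence $\alpha w/(z^\top w)$ is the unique best response. Substituting it into~\eqref{eq:des} gives the stated condition. \qed

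\section{Proofs for the Incomplete Information Setting}

This appendix only delimits the original statement. The proof of Theorem~\ref{thm:main} does not use it.

\subsection{Proof of Proposition~\ref{prop:scope}}\label{app:scope}

Feasibility implies $\mu\ne0$, and the case $0<r<\rho$ was settled after Theorem~\ref{thm:main}. For the other cases, rewrite~\eqref{eq:form} as $k_1\eopt+k_2\Sigma\eopt=\lambda^*\mu$.

If $r=0$, then $\eopt=\alpha\mu/\|\mu\|_2^2$. Since the eigenvalues of $\Sigma$ are nonnegative, positive constants exist exactly when $\Sigma\mu$ is a multiple of $\mu$.

If $r\ge\rho$, then $\eopt$ is a positive multiple of the projection $v\ne0$ of $\mu$ onto $\ker\Sigma$. The equation becomes $k_1\eopt=\lambda^*\mu$, so positive constants exist exactly when $\mu\in\ker\Sigma$. This is the only way for $\mu$ to be an eigenvector here, because an eigenvector with a positive eigenvalue would have $v=0$. \qed

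\subsection{The Example for Remark~\ref{rem:gauss}}\label{app:gauss}

Consider the path $1\to2\to3$ with the known classifier $h=(-1,0,1)$, and let $\delta=0.4$. The agent believes that both edges carry the same weight $a\sim\cN(0,1)$. Then $z=(a^2-1,\,a,\,1)$ has mean $\mu=(0,0,1)$ and covariance $\Sigma=\operatorname{diag}(2,1,0)$. Any profile of the form~\eqref{eq:form} is a multiple of $(0,0,1)$, so it costs at least $\alpha$ if it is feasible.

Now take $e=\frac{\alpha}{17}(-4,0,16)$. We have $z^\top e\ge\alpha$ whenever $a^2\le\frac34$, an event of probability $2\Phi(\sqrt3/2)-1>0.61$. Thus $e$ is feasible, and its cost is $4\alpha/\sqrt{17}<\alpha$. No best response has the form~\eqref{eq:form}.

\end{document}
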